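# The Price of Timely Information from Adaptive Agents with Conditionally Independent Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction market should buy information exactly when it is worth its cost. Schoenebeck, Yu and Yu designed a market with a truthful and timely equilibrium that is optimal among symmetric profiles, for identical agents who fix their effort in advance and report once. We treat heterogeneous agents whose technologies are private and whose effort can react to what the market has learned. We assume $d$ outcomes, scores in $[0,1]$, conditionally independent signals, and risk-neutral agents who can describe their technologies to the mechanism.

In discrete time with a finite horizon, we give a market in which honest play is an ex post equilibrium and attains the first best over all adaptive plans. Its total payment is at most $\frac12\ln^2 d+O(\ln d\ln\ln d)$, for any number of agents and whatever they do. The constant $\frac12$ is optimal in the worst case among individually rational mechanisms that attain the first best in ex post equilibrium. In continuous time, with effort fixed in advance and reports kept secret, we obtain the first best in dominant strategies.

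## 1 Introduction

A forecast is useful only if it arrives before the decision it should inform. Speed is costly, and a traditional prediction market can buy too much of it, because it rewards whoever brings the news first.

Schoenebeck, Yu and Yu [18] address this with the Marginal Value Prediction (MVP) market. It pays each agent the value of the market's beliefs minus their value with his report deleted. Their main theorem gives an individually rational, truthful and timely equilibrium that maximizes welfare over symmetric strategy profiles. The agents share one commonly known technology with decreasing returns. Each chooses his effort at the start and reports once.

Real forecasters watch the market, and stop searching when someone else finds the answer. Deleting a report then no longer shows what would have happened without its author, since the others would have kept working. The first reporter is overpaid, and the race returns. The MVP market also gives up a valuable feature of traditional markets: a limit on the sponsor's loss that does not grow with the number of traders.

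### 1.1 Our Contribution

Can a market obtain timely information at the first-best level from agents who adapt, and what subsidy does this take?

We study two settings. Both have $d$ outcomes, a strictly proper score in $[0,1]$, risk-neutral agents, and signals that are independent given the outcome. Agents may differ, may report many times, and need not know one another's technologies. No concavity is assumed.

In the *committed* setting, time is continuous and effort is fixed in advance, as in [18]. If reports are kept secret and an optimal effort profile exists, the Sealed Market makes honesty a dominant strategy. It is optimal over all effort profiles (Theorem 1).

Our main results concern the *adaptive* setting, in which agents act over finitely many steps and have finite signal sets. Provided optimal plans exist, the Continuation Value (CV) Market attains the first best in ex post equilibrium. On every path it pays at most $(\frac12+o(1))\ln^2 d$ in total (Theorem 2). For a worst-case prior, score and number of agents, every individually rational mechanism with a first-best ex post equilibrium must pay $(\frac12-o(1))\ln^2 d$ in expectation at some profile of technologies (Theorem 3).

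| | MVP Market [18] | Sealed Market | CV Market |
|---|---|---|---|
| Time | continuous | continuous | discrete |
| Technologies | identical, known to agents | private | private |
| Optimal among | symmetric profiles | all fixed efforts | all adaptive plans |
| Honest play | equilibrium | dominant | ex post equilibrium |
| Total payment | can reach $n/16$ with $n$ agents | $\le\ln d$ in expectation, if honest | $\le(\frac12+o(1))\ln^2d$ always |

*Table 1: The MVP market and the two new mechanisms.*

Unlike the MVP market, our mechanisms ask agents to describe their technologies, and they solve a planning problem that may be computationally hard. With adaptive effort, some message beyond forecasts is unavoidable (Proposition 1).

### 1.2 Related Works

Hanson's market scoring rules [13] have bounded loss because their payments telescope. Conitzer [9] studies scoring-rule payments based on marginal contributions. Braverman and Oshri [7] hire a single expert with a private technology in dominant strategies, and raise the question of hiring several.

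Our incentive arguments adapt known ideas. With private values, VCG payments induce efficient information acquisition [5] and extend to dynamic problems [1, 6], also when transition laws are private and reported at the outset [3]. Sequential transfers that guarantee each honest agent his payoff, and therefore resist collusion, are due to Csóka [10, 11]; see also [12, 17]. Those transfers assume independent types, and we apply them conditionally on the outcome. The use of later observations to handle interdependent values appears in [4, 16].

Our main technical contribution is the sharp bound on the subsidy under adaptive effort. Such bounds are immediate when agents are substitutes. Fixed conditionally independent signals are substitutes for the logarithmic score, but need not be for the quadratic score [8]. Our proof replaces an absent agent by forged signals. This idea is familiar from work on the value of additional i.i.d. observations [2, 14, 15].

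### 1.3 Outline

Section 2 sets up the problem, and Section 3 shows two limitations of the MVP market. Sections 4 and 5 treat the committed and adaptive settings. The appendices prove the upper and lower bounds on the adaptive subsidy.

## 2 Preliminaries

A principal (she) faces agents $1,\dots,n$ (he). The outcome $Y$ takes $d\ge2$ values and has a commonly known prior $\pi$ of full support. Put $L=\ln(3d)$. All constants in $O(\cdot)$ are absolute.

### 2.1 Information Structure

Agent $i$ privately knows his *technology* $\theta_i$. It lists his hidden actions, their nonnegative costs, and the law of his observations under each action and outcome. He always has a free action. Nobody has information about $Y$ when the mechanism starts. Sections 4 and 5 state the conditional independence assumption for each setting.

### 2.2 The Mechanism Design Problem

The principal maintains a belief $p(t)$, whose value is
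$$V=\int_0^\infty S(p(t),Y)\,h(t)\,dt .$$
Here $h>0$ has total mass one, and in discrete time the integral is a sum. The score $S$ takes values in $[0,1]$ and is strictly proper:
$$D(b,p):=\mathbb E_{Y\sim b}[S(b,Y)-S(p,Y)]>0\quad\text{for }p\ne b .$$

After $Y$ is revealed, agent $i$ receives a reward $r_i$, possibly negative. He maximizes expected reward minus cost. *Welfare* is the expectation of $V$ minus all costs.

Let $W(\theta)\ge0$ be the *first best*, the largest welfare of a planner who controls the agents and sees their observations. Let $W(\theta_{-i})$ be the first best without agent $i$. His *marginal value* is
$$\mu_i(\theta)=W(\theta)-W(\theta_{-i})\ge0 .$$
True and reported technologies come from a class for which these maxima are attained. This holds for finite action sets. It also holds in the model of [18], where welfare is continuous in effort and effort above one is never useful.

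An agent is *honest* if he registers his true technology, takes the recommended actions, and reports what he learns truthfully and at once. Strategies that depend only on the agents' own technologies form an *ex post equilibrium* if they form a Nash equilibrium for every $\theta$. The perfect Bayesian equilibrium of [18] requires optimality only at information sets reached with positive probability, so every Nash equilibrium qualifies. We make no claim about unreached information sets.

### 2.3 The MVP Market

Suppose $b_1,\dots,b_n$ are posteriors based on conditionally independent observations. The posterior given all of them is
$$\operatorname{pool}(b_1,\dots,b_n)(y)\ \propto\ \pi(y)\prod_i\frac{b_i(y)}{\pi(y)} .$$
If the right side vanishes for every $y$, we set the pool to $\pi$.

In this notation the MVP market pools the agents' forecasts, counting a silent agent as $\pi$. It pays $r_i=V-V^{-i}$, where $V^{-i}$ is the value of the pool without $i$.

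## 3 Limitations of the MVP Market

In this section $Y$ is a fair bit and $S(p,y)=1-(p(1)-y)^2$. Learning $Y$ raises the score by $g=1/4$. *Surplus* means welfare minus the score of the prior.

### 3.1 Inflated Effort

There are two steps, with weights $\varepsilon$ and $1-\varepsilon$, where $0<\varepsilon\le1/10$. At step 1, agent 1 sees $Y$ with probability $\varepsilon$, or with probability $1-\varepsilon$ if he pays $c_1$. At step 2, agent 2 looks at the market and may then pay $c_2$ to see $Y$.

**Proposition 1.** *Consider equilibria with truthful and timely reports.*

*(a) Let $(c_1,c_2)=((1-3\varepsilon)g,\varepsilon g)$. Every such equilibrium of the MVP market has surplus at most $3\varepsilon g$, although $(1-2\varepsilon)g$ is attainable.*

*(b) No reward rule that depends only on the forecasts and $Y$ has such an equilibrium attaining the first best for both $(c_1,c_2)=(g/3,\varepsilon g)$ and $(g/2,4g/5)$.*

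*Proof.* (a) Agent 1 announces $Y$ with positive probability. Agent 2's report would then earn nothing, so he does not pay. An announcement therefore earns agent 1 the amount $g$, while silence earns zero. Since $(1-2\varepsilon)g>c_1$, he pays, and the surplus is at most $g-c_1$. Using agent 2 alone gives $(1-\varepsilon)g-c_2$.

(b) In both cases the first best has agent 2 pay exactly when agent 1 is silent. Agent 1's effort is then worth $(1-2\varepsilon)(\varepsilon g+c_2)$ to society, so he should pay only in the second case. Paying raises his expected reward by the same amount in both cases. That amount would have to be at most $g/3$ and at least $g/2$. ∎

### 3.2 Unbounded Loss

Let $n$ be even. Suppose that at time zero half of the agents announce $3/4$ and the others announce $1/4$. The market belief stays at $1/2$ and scores $3/4$. Under either outcome, half of the leave-one-out beliefs score $7/16$ and half score $15/16$. So $n$ uninformed agents can collect a total of $n/16$ without risk.

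## 4 Committed Model

Agent $i$ chooses an effort $a_i$ at time zero and pays $c_i(a_i)$. He then receives a stream of observations in continuous time, whose law depends on $a_i$ and $Y$. Given the efforts and $Y$, the streams are independent. All processes are assumed jointly measurable.

Let $b_i(t)$ be his posterior given his own observations up to time $t$. Let $w_\theta(a)$ be the welfare when efforts are $a$ and $p(t)=\operatorname{pool}(b(t))$. Then $W(\theta)=\max_a w_\theta(a)$. The sequential model of [18] is the case of identical agents with one observation each.

### 4.1 Mechanism and Theorem

We score each agent in a market where the other agents are simulated, so their actual effort and forecasts cannot affect him.

> **Mechanism 1: Sealed Market**
>
> 1. Each agent registers a technology $\hat\theta_i$. The principal recommends efforts $\hat a$ that maximize $w_{\hat\theta}$.
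> 2. Each agent keeps a secret forecast $\hat b_i(t)$ with the principal and may revise it at any time. She uses $p(t)=\operatorname{pool}(\hat b(t))$, which the agents do not see.
> 3. Once $Y$ is known, she draws an independent stream for each $j$ from his registered law given $\hat a_j$ and $Y$. Let $\tilde b_j(t)$ be the resulting posterior. She pays
> $$r_i=\int S\big(\operatorname{pool}(\hat b_i(t),\tilde b_{-i}(t)),Y\big)h(t)\,dt-\sum_{j\ne i}\hat c_j(\hat a_j)-W(\hat\theta_{-i}).$$

**Theorem 1.** *In the committed model, suppose agents cannot see one another's observations or forecasts. Mechanism 1 has the following properties.*

- **Dominance.** *Honesty is a dominant strategy, and gives nonnegative expected utility against any behavior of the others.*
- **Effort Optimality.** *Honest play attains $W(\theta)$, at an expected total payment of at most $\ln d$.*
- **Strictness.** *An agent who alone deviates from honest play loses exactly as much as welfare falls.*

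### 4.2 Proof

**Lemma 1.** *Fix the registrations, and let agent $i$ choose effort $a_i$. His expected utility is*
$$w_{(\theta_i,\hat\theta_{-i})}(a_i,\hat a_{-i})-W(\hat\theta_{-i})-\mathbb E\int D\big(\operatorname{pool}(b_i,\tilde b_{-i}),\operatorname{pool}(\hat b_i,\tilde b_{-i})\big)h\,dt .$$

**Lemma 2.** *For fixed efforts and truthful, timely forecasts, $\sum_i\mathbb E[V-V^{-i}]\le\ln d$.*

*Proof of Theorem 1.* The expression in Lemma 1 is at most $\mu_i(\theta_i,\hat\theta_{-i})$, and honesty attains this nonnegative bound. If the others are honest, their real and simulated streams have the same joint law with $Y$ and $i$'s stream. His utility then equals welfare minus $W(\theta_{-i})$, which gives strictness.

Honest play attains $W(\theta)$ by construction. Since $W(\theta_{-i})\ge\mathbb EV^{-i}-\sum_{j\ne i}c_j(\hat a_j)$, we have $\mathbb Er_i\le\mathbb E[V-V^{-i}]$. Lemma 2 bounds the sum. ∎

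*Proof of Lemma 1.* Given $i$'s observations up to time $t$ and $\tilde b_{-i}(t)$, the posterior of $Y$ is $\operatorname{pool}(b_i(t),\tilde b_{-i}(t))$. Take conditional expectations in $r_i$ and use the definition of $D$. ∎

*Proof of Lemma 2.* Fix $t$ and omit it. Let $f_j(\cdot\mid y)$ be the density of $b_j$ given $Y=y$, with respect to its marginal law. Let $g_j$ be its density given $b_1,\dots,b_{j-1}$, and put $M_j=g_j(b_j)/f_j(b_j\mid Y)$. Bayes' rule gives $\prod_jM_j=\pi(Y)/p(Y)$. Hence
$$\sum_j(1-M_j)\le-\sum_j\ln M_j\le\ln\frac1{\pi(Y)} .$$
Replace $b_i$ by a draw from $g_i$ and pool. This forecast does not use agent $i$, and its expected score is at least $\mathbb E[M_iS(p,Y)]$. By properness, the pool without $i$ does at least as well. The $n$ losses therefore sum to at most $\mathbb E\ln(1/\pi(Y))\le\ln d$. Integrate over $t$. ∎

## 5 Adaptive Model

There are steps $t=1,\dots,T$ with weights $h_t$. A fixed schedule names the agent $\iota(t)$ who moves at step $t$. He takes a hidden action, pays its cost, and privately sees a signal $x_t$ from a finite set. The belief $p_t$ is set after his report.

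His technology specifies the available actions, their costs, and the signal law under each outcome. All of these may depend on his own earlier actions and signals. Conditional independence means that $x_t$ has the specified law given $Y$ and the entire past of all agents.

A *plan* chooses each action as a function of the history $z_{t-1}=(x_1,\dots,x_{t-1})$. The first best $W(\theta)$ is the largest welfare of a plan with Bayesian beliefs. Neither randomizing nor using other beliefs can improve on it. In $W(\theta_{-i})$, the steps of agent $i$ produce no signal.

On a finite time grid, the model of [18] is the special case in which only each agent's first action matters and every signal but one says "no news."

### 5.1 Mechanism and Theorem

> **Mechanism 2: Continuation Value (CV) Market**
>
> 1. Each agent registers a technology $\hat\theta_i$. The principal computes an optimal plan for $\hat\theta$.
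> 2. At step $t$ she recommends the plan's action for the reported history $z_{t-1}$. The mover reports a signal, with silence read as a default signal. She publishes $z_t$ and the posterior $p_t$ under $\hat\theta$, using $\pi$ if $z_t$ has probability zero.
> 3. Let $\hat C_i(z_T)$ be the registered cost of the actions recommended to $i$. Let $\hat P(x\mid y,z)$ be the registered law of the next signal under the plan. For all histories and outcomes define
> $$U(z_T,y)=\sum_th_tS(p_t,y)-\sum_i\hat C_i(z_T),\qquad U(z,y)=\sum_x\hat P(x\mid y,z)\,U(zx,y).$$
> 4. Once $Y$ is known, she pays
> $$r_i=\mu_i(\hat\theta)+\hat C_i(z_T)+\sum_{t:\,\iota(t)=i}\big(U(z_t,Y)-U(z_{t-1},Y)\big)+\frac{U(\varnothing,Y)-W(\hat\theta)}n .$$

**Theorem 2.** *In the adaptive model, with conditionally independent signals and scores in $[0,1]$, Mechanism 2 has the following properties.*

- **Effort Optimality, Truthfulness and Timeliness.** *Honest play is an ex post equilibrium and attains $W(\theta)$.*
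- **Strictness.** *An agent who alone deviates loses exactly as much as welfare falls. The loss is positive if, with positive probability, some $p_t$ differs from the posterior $p_t^*$ given the true actions and signals so far.*
- **Individual Rationality.** *An honest agent has nonnegative expected utility whatever the others do.*
- **Collusion Resistance.** *After truthful registration, every Nash equilibrium of the remaining game attains $W(\theta)$. In that game, no coalition can raise its total expected utility by deviating from honest play.*
- **Bounded Loss.** *For all $n$ and $T$, and all registrations, reports and outcomes,*
$$\sum_ir_i\le\tfrac12L^2+O(L\ln L).$$

The last bound is tight, even for expected payments in equilibrium.

**Theorem 3.** *For every sufficiently large $d$ there are a prior, a strictly proper score in $[0,1]$, a number of agents, a schedule and weights with the following property. Take any mechanism whose rewards depend on messages and $Y$. Suppose it has an ex post equilibrium that, for every profile $\theta$ of finite technologies, attains $W(\theta)$ and gives each agent nonnegative expected utility. Then for some $\theta$ its expected total payment is at least $\frac12L^2-O(L\ln L)$.*

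### 5.2 Intuition and Proof

The CV Market is a market scoring rule whose score is $U(z,y)$, the welfare the plan is expected to achieve from history $z$ if the outcome is $y$. A report changes this score through the belief, and also through the future work it saves or triggers. The MVP market misses the second effect.

**Lemma 3 (Guarantee).** *Given the registrations, an honest agent $i$ has expected utility $\mu_i(\hat\theta)$, whatever the others do.*

**Lemma 4 (Telescoping).** *On every path, $V-\sum_ir_i=W(\hat\theta)-\sum_i\mu_i(\hat\theta)$.*

**Lemma 5 (Total Marginal Value).** *For every profile $\theta$ in the adaptive model, $\sum_i\mu_i(\theta)\le\frac12L^2+O(L\ln L)$.*

*Proof of Theorem 2.* Honest play carries out an optimal plan. Any strategy profile induces a randomized plan, even if agents share signals. By properness,
$$\text{welfare}\le W(\theta)-\mathbb E\sum_th_tD(p_t^*,p_t).\tag{1}$$
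By Lemma 4, the agents' expected utilities, given the registrations, sum to
$$\text{welfare}-W(\hat\theta)+\sum_j\mu_j(\hat\theta).\tag{2}$$

Suppose everyone except $i$ is honest. Subtracting their utilities, given by Lemma 3, leaves agent $i$ with welfare minus $W(\theta_{-i})$. He cannot affect the second term, so (1) gives the equilibrium and strictness claims. Individual rationality follows from Lemma 3.

Now let $\hat\theta=\theta$. In a Nash equilibrium each agent gets at least $\mu_i(\theta)$, by Lemma 3, so (2) forces welfare to be $W(\theta)$. A coalition $J$ facing honest outsiders gets welfare minus $W(\theta)$ plus $\sum_{i\in J}\mu_i(\theta)$. By (1), this is at most its honest total.

Finally, $V\le1$ and $W(\hat\theta)\ge0$, so Lemma 4 gives $\sum_ir_i\le1+\sum_i\mu_i(\hat\theta)$. Apply Lemma 5 to $\hat\theta$. ∎

*Proof of Lemma 3.* The term $\hat C_i$ refunds his true cost. His own true and reported histories agree. So at each of his steps, given $Y$ and the whole past, his report has law $\hat P(\cdot\mid Y,z_{t-1})$, and the increment of $U$ has mean zero. The last term of $r_i$ also has mean zero, because registrations are independent of $Y$ and $\sum_y\pi(y)U(\varnothing,y)=W(\hat\theta)$. ∎

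*Proof of Lemma 4.* The increments of $U$ over all steps sum to $V-\sum_i\hat C_i(z_T)-U(\varnothing,Y)$. Add the other terms of the rewards. ∎

Lemma 5 is proved in Appendix A, and Theorem 3 in Appendix B. The constant $\frac12$ arises as follows. A planner who lacks an agent can forge his signals. A forgery may discard the true outcome, after which she wastes money until she notices. She can be led to waste more than $k$ only if that outcome had probability below about $e^{-k}$ when it was discarded. Summed over all agents, the chance of such an error is at most about $\ln d-k$. Integrating over $k\le\ln d$ gives $\frac12\ln^2d$.

### 5.3 Connection to VCG

Each honest agent earns his VCG utility $\mu_i$. A direct use of VCG is ruled out in [18] because effort is never observed. Here costs are computed from the registrations, and the increments of $U$ make it optimal to incur them. As with VCG, agents may profit by colluding at registration, although the bound on the total payment still holds.

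## Appendix A: Proof of Lemma 5

Keep only the actions used by one optimal plan, together with one free action at each private history. This preserves $W(\theta)$ and cannot increase any $W(\theta_{-i})$. The instance is now finite, so these quantities are continuous in the signal laws. We may therefore assume that all signal probabilities are positive.

Fix an optimal plan. Let $P$ be the law of $(Y,z_T)$, and let $\mathbb E$ denote expectation under $P$. Let $C(z)$ be the total cost incurred along $z$, and put $C=C(z_T)$. Define
$$M_i(y,z)=\prod_{t\le|z|:\ \iota(t)=i}\frac{P(x_t\mid z_{t-1})}{P(x_t\mid y,z_{t-1})},\qquad Q_i(y,z)=M_i(y,z)P(y,z).$$
Then $Q_i$ is the law obtained by running the plan with each signal of agent $i$ *forged*, that is, drawn from $P(\cdot\mid z_{t-1})$. Bayes' rule and $1-M\le-\ln M$ give
$$\prod_iM_i(y,z)=\frac{\pi(y)}{P(y\mid z)},\qquad\sum_i(1-M_i(y,z))\le\ln\frac{P(y\mid z)}{\pi(y)} .\tag{3}$$

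We use Ville's inequality: a nonnegative martingale that starts at $a$ ever reaches $x$ with probability at most $a/x$.

### A.1 Three Estimates

**Lemma 6.** *If events $E_i$ satisfy $Q_i(E_i)\ge4P(E_i)$, then $\sum_iQ_i(E_i)\le4L$.*

*Proof.* We have
$$\tfrac14Q_i(E_i)\le\big(\sqrt{Q_i(E_i)}-\sqrt{P(E_i)}\big)^2\le\sum_{y,z_T}\big(\sqrt{Q_i}-\sqrt P\big)^2=2\,\mathbb E[1-\sqrt{M_i}]\le-\mathbb E\ln M_i .$$
By (3), the right sides sum to at most $\mathbb E\ln(1/\pi(Y))\le L$. ∎

**Lemma 7.** *For every history $z$ and real $x$, $P(C-C(z)>x\mid z)\le e^{1-x}$.*

*Proof.* At every history the expected remaining cost is at most one. Otherwise, switching to free actions there would improve the plan.

Condition on $z$. Put $G=C-C(z)$ and $f(x)=\mathbb E(G-x)_+$ for $x\ge0$. The cost of a step is determined by the history before it. Conditioning on the history just before $G$ is pushed above $x$ gives $f(x)\le P(G>x)$. The right side equals $-f'(x)$ almost everywhere, and $f(0)\le1$, so $f(x)\le e^{-x}$. For $x\ge1$ we get $P(G>x)\le f(x-1)\le e^{1-x}$. For $x<1$ the claim is trivial. ∎

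**Lemma 8.** *For each $y$ there is a random variable $\lambda_y(z_T)\ge0$, with $P(\lambda_y\ge x)\le e^{-x}$, such that the following holds. At every prefix $z$ of $z_T$, writing $p=P(y\mid z)$ and $M_i=M_i(y,z)$,*
$$\sum_i\big(\min\{pM_i,4\}-p\big)\le11+28\lambda_y .$$

*Proof.* Let $Z=\prod_i\frac{1+1/M_i}2$. At each step only one $1/M_i$ changes, and it is multiplied by a factor of mean one given the history. So $Z$ is a positive martingale starting at one. Put $\lambda_y=\max_t\ln Z(z_t)$. Ville's inequality gives the tail bound.

The sum in the statement is at most
$$p\sum_i\big(\min\{M_i,4\}-1\big)+\sum_{i:\,M_i>4}\min\{pM_i,4\}.\tag{4}$$

For the first part, let $\psi(M)=10\ln\frac{1+1/M}2+6\ln M$. Then
$$\psi(1)=0,\qquad\psi'(M)=\frac{6M-4}{M(1+M)},\qquad\psi'(M)-1=\frac{(M-1)(4-M)}{M(1+M)} .$$
Hence $\psi(M)\ge\min\{M,4\}-1$ for all $M>0$. By (3), the first part of (4) is at most
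$$10p\ln Z+6p\ln(\pi(y)/p)\le10\lambda_y+3 .$$

For the second part, suppose that $k\ge1$ agents have $M_i>4$. The $j$-th factor of $Z$ is at least $1/2$ and at least $M_j^{-1/2}$. It is at least $\frac54M_j^{-1/2}$ if $M_j>4$. So for each of these $k$ agents,
$$Z^2\ge\tfrac14\left(\tfrac{25}{16}\right)^{k-1}\prod_{j\ne i}M_j^{-1}\ge\tfrac14\left(\tfrac{25}{16}\right)^{k-1}pM_i .$$
Put $k_0=1+\lambda_y/\ln(5/4)$. Since $x(16/25)^x\le1$ for $x\ge0$, the second part of (4) is at most
$$4k\min\{1,(16/25)^{k-k_0}\}\le4(k_0+1)\le8+18\lambda_y .\qquad∎$$

### A.2 A Plan Without Agent $i$

Run the optimal plan with $i$'s signals forged, and use the beliefs it prescribes. *Quit* at the first history with $Q_i(z)>4P(z)$, and take only free actions afterwards. This randomized plan does not use agent $i$, so its welfare is at most $W(\theta_{-i})$.

**Value.** Its expected value is at least $\mathbb E[M_iV]-Q_i(\text{quit})$. By (3), $\sum_i\mathbb E[(1-M_i)V]\le L$. By Lemma 6, $\sum_iQ_i(\text{quit})\le4L$.

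**Cost.** For real $k\ge0$, let $\Gamma_k$ be the set of histories whose next action first takes the total cost above $k$. Then $P(C>k)=\sum_{z\in\Gamma_k}P(z)$. The new plan spends more than $k$ only if it reaches some $z\in\Gamma_k$ and does not quit there. At such a history, $Q_i(y,z)\le4P(z)$ for every $y$. So it spends more than $k$ with probability at most
$$\sum_{z\in\Gamma_k}P(z)\sum_y\min\{P(y\mid z)M_i(y,z),4\}.$$

Writing expected costs as integrals of tail probabilities, we obtain
$$\sum_i\mu_i(\theta)\le5L+\int_0^\infty X(k)\,dk,\tag{5}$$
where
$$X(k)=\sum_{z\in\Gamma_k}\sum_yP(z)\sum_i\Big(\min\{P(y\mid z)M_i(y,z),4\}-P(y\mid z)\Big).$$

### A.3 Bounding $X(k)$

Fix $k$, and put $u=L+k$ and $\varepsilon=u^6e^{-k}$. Note that $de^{-u}\le e^{-k}$. Call $(y,z)$ *heavy* if some prefix $z'$ of $z$, possibly empty or $z$ itself, satisfies
$$P(y\mid z')\ge\varepsilon\quad\text{and}\quad C(z')\le3\ln u .$$
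Otherwise call it *light*. We split $X(k)$ accordingly.

**Heavy pairs.** Let $H_y$ be the event that the path meets some $z\in\Gamma_k$ with $(y,z)$ heavy. By Ville's inequality, a prefix $z'$ as above occurs with probability at most $\pi(y)/\varepsilon$. Applying Lemma 7 at the first such prefix gives
$$P(H_y)\le\frac{\pi(y)}\varepsilon\,e^{1+3\ln u-k}=e\,\pi(y)\,u^{-3}.$$
We also have $\mathbb E(\lambda_y-u)_+\le e^{-u}$. By Lemma 8, heavy pairs contribute at most
$$\sum_y\mathbb E\big[\mathbf 1_{H_y}(11+28\lambda_y)\big]\le e\,u^{-3}(11+28u)+28e^{-k}.$$

**Light pairs.** Let $F$ be the event that the path meets some $z\in\Gamma_k$ with $(Y,z)$ light. Light pairs contribute at most $\sum_i(Q_i(F)-P(F))$.

Let $\tau$ be the first time that $(Y,z_\tau)$ is heavy, or $T$ if there is none. Extensions of a heavy pair are heavy, so $(Y,z_\tau)$ determines whether $F$ occurs. Therefore
$$\sum_i\big(Q_i(F)-P(F)\big)=\mathbb E\Big[\mathbf 1_{F^c}\sum_i\big(1-M_i(Y,z_\tau)\big)\Big].$$

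If $\pi(Y)\ge\varepsilon$, then $\tau=0$ and the inner sum vanishes. Otherwise $\tau\ge1$. The term of agent $\iota(\tau)$ is at most one, and the other terms do not change at step $\tau$. Put $M^*=\max_{i,t}M_i(Y,z_t)\ge1$. By the product formula in (3), the inner sum is at most
$$1+\ln M^*+\ln\frac{P(Y\mid z_{\tau-1})}{\pi(Y)} .$$
Since $(Y,z_{\tau-1})$ is light, either $P(Y\mid z_{\tau-1})<\varepsilon$ or $C>3\ln u$. In every case, the inner sum is at most the nonnegative quantity
$$\ln\Big(1+\frac\varepsilon{\pi(Y)}\Big)+\mathbf 1\{C>3\ln u\}\ln\frac1{\pi(Y)}+\mathbf 1\{\pi(Y)<\varepsilon\}(1+\ln M^*).$$
We bound the three expectations.

1. The first is at most $\ln(1+\varepsilon d)$, by Jensen's inequality.
2. We have $P(\ln(1/\pi(Y))>x)\le de^{-x}$. Splitting the logarithm at $u$ and using Lemma 7, the second is at most $eu^{-2}+e^{-k}$.
3. For $x\ge4$, the event $E_i=\{\max_tM_i(Y,z_t)\ge x\}$ satisfies $Q_i(E_i)\ge xP(E_i)$. Lemma 6 then gives $P(M^*\ge x)\le4L/x$. Also $P(\pi(Y)<\varepsilon)\le\varepsilon d$. Splitting $\ln M^*$ at $\ln(4u^2)$, the third is at most $\min\{1,\varepsilon d\}(1+\ln(4u^2))+L/u^2$.

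Together,
$$X(k)\le\ln(1+\varepsilon d)+O\big(\min\{1,\varepsilon d\}\ln u\big)+O\big(Lu^{-2}+e^{-k}\big).$$

**Integration.** The last term integrates to $O(1)$. For the first two, use $\varepsilon d\le u^6e^{L-k}$. When $k\le L$ they total at most $L-k+O(\ln L)$. When $k=L+x$ with $x\ge0$, we have $\varepsilon d=O(L^6e^{-x/2})$, so their integral over this range is $O(\ln^2L)$. Hence
$$\int_0^\infty X(k)\,dk\le\tfrac12L^2+O(L\ln L),$$
and (5) proves Lemma 5. ∎

## Appendix B: Proof of Theorem 3

### B.1 The Instance

Put
$$q=\lceil L\rceil,\quad m=\lfloor d/q\rfloor,\quad\eta=1/q,\quad\beta=\eta(1-\eta),\quad\kappa=\eta(1-\eta)^2 .$$
Let $Y=(A,B)$ be uniform on $[m]\times[q]$. The score is one if $B$ is its most likely value under the belief, with ties broken in a fixed way, and zero otherwise. All weight is on the last step. Section B.3 restores full support, strict properness and positive weights.

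There are $m$ agents. First each has a free *enrollment* step that gives no signal. An agent who does not enroll receives no signals later. They then move in the order $m,m-1,\dots,1$.

- Agent $j\ge2$ chooses, at no cost, a list of exactly $j$ elements of $[m]$. His signal is a uniformly random listed element other than $A$.
- Agent 1 names a candidate $a\in[m]$ once. He may then run up to $N$ tests, at cost $\kappa$ each. If $A=a$, each test independently reveals $B$ with probability $\eta$. In every other case a test shows nothing.

Choose $N$ so that $(1-\eta)^N\le1/m$.

Without a successful test the expected score is $\eta$. Suppose agent 1 tests until success, up to $s$ times. If $A=a$, he runs $(1-(1-\eta)^s)/\eta$ tests on average, and the expected net gain is $\beta(1-(1-\eta)^s)$. If $A\ne a$, the net gain is $-\kappa s$.

With all agents present, always listing the elements not yet eliminated identifies $A$. Thus
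$$W(\theta)\ge\eta+\beta-1/m.\tag{6}$$

### B.2 Removing One Agent

Remove an agent $i\ge2$, and fix an optimal deterministic plan for the rest. Let $\mathbb E_0$ refer to the law under which each list agent's signal is uniform on his whole list.

Give each element of $[m]$ an initial *weight* $1/m$. When agent $j$ returns an element, set its weight to zero and multiply the other listed weights by $j/(j-1)$. The true probability of a signal sequence together with $A=a'$ is then its reference probability times the weight of $a'$. Just before agent $j$'s turn, every weight is at most $1/j$.

Let $o$ be the total final weight of the elements other than the candidate. The candidate's weight is at most one, so
$$W(\theta_{-i})\le\eta+\beta-\mathbb E_0\varphi(o),\qquad\varphi(\gamma):=\inf_{s\ge0}\big(\beta(1-\eta)^s+\gamma\kappa s\big).\tag{7}$$
The function $\varphi$ is nonnegative, nondecreasing and concave.

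For $j=m,m-1,\dots,i$, let $Z_j$ be the total weight just before agent $j$'s turn. Under the reference law this sequence is a martingale that starts at one and rises by at most $1/i$ per step.

From agent $j$'s turn onward, at most $j-2$ elements are returned, since $i$ is absent. One more element is named as the candidate. No other weight ever falls. Therefore
$$o\ge Z_j-\frac{j-1}j\qquad(i\le j\le m).\tag{8}$$

Put $\delta=q/i$. Stop the martingale when it first reaches $1+\delta$, or at $j=i$. Let $\xi$ be the stopped value minus $(i-1)/i$. Then
$$\mathbb E_0\xi=\frac1i,\qquad\xi\le\frac{q+2}i,\qquad o\ge\min\{\delta,\xi\},$$
where the last inequality follows from (8). The properties of $\varphi$ give
$$\varphi(o)\ge\varphi(\delta)\,\frac{\min\{o,\delta\}}\delta\ge\varphi(\delta)\,\frac{i\,\xi}{q+2},$$
so $\mathbb E_0\varphi(o)\ge\varphi(\delta)/(q+2)$.

Put $\kappa'=\kappa/\ln\frac1{1-\eta}$, which lies in $[(1-\eta)^3,1]$. Minimizing over all real $s$ in (7) gives
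$$\varphi(\gamma)\ge\gamma\kappa'\Big(1+\ln\frac\beta{\gamma\kappa'}\Big)\ge\gamma\kappa'\ln\frac\beta\gamma .$$
With (6) and (7), this yields
$$\mu_i(\theta)\ge\frac{\kappa'q}{q+2}\cdot\frac1i\ln\frac{\beta i}q-\frac1m .$$

Now $\kappa'q/(q+2)=1-O(1/L)$, $\ln(q/\beta)=O(\ln L)$, and $\ln m=L-O(\ln L)$. Since $\sum_{i\le m}(\ln i)/i=\frac12\ln^2m+O(1)$,
$$\sum_{i=2}^m\mu_i(\theta)\ge\tfrac12L^2-O(L\ln L).\tag{9}$$

### B.3 From Marginal Values to Payments

Extend the instance to all $d$ outcomes by letting each extra outcome behave like a fixed pair $(A,B)$. For fixed $d$, each $\mu_i$ is continuous in the prior, the weights and the score, the last in the supremum norm. We can therefore give the prior full support, make all weights positive, and mix in a small multiple of a normalized quadratic score, while losing at most one in (9).

The last step is the standard imitation argument. Fix $i\ge2$ and $0\le f<\mu_i(\theta)$. Let $\theta_i'$ be $\theta_i$ with enrollment costing $f$.

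Enrollment precedes every signal. So at the profile $(\theta_i',\theta_{-i})$, the best welfare is $W(\theta)-f$ if $i$ enrolls, and the strictly smaller $W(\theta_{-i})$ if he does not. In a first-best equilibrium he therefore enrolls with probability one. His utility is nonnegative, so his expected reward is at least $f$.

At the profile $\theta$, the other agents use the same strategies. Agent $i$ can copy the strategy of $\theta_i'$ at no cost, so his equilibrium reward is at least $f$ in expectation. Letting $f$ increase to $\mu_i(\theta)$ shows that it is at least $\mu_i(\theta)$.

Every agent's expected reward is nonnegative, which covers agent 1 and any agent with $\mu_i(\theta)=0$. Summing and applying (9) proves Theorem 3. ∎
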